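# On the Optimal Price of Explainable $k$-Means with $(1+\delta)k$ Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainable clustering describes clusters by a decision tree that tests one feature at a time. With exactly $k$ leaves, this restriction can increase the $k$-means cost by a factor $\Omega(k)$. Makarychev and Shan (2022) showed that $(1+\delta)k$ leaves reduce the loss to $O(\delta^{-1}\ln^2k\,\ln\ln k)$, and proved a lower bound of $\Omega(\delta^{-1}\ln^2k)$. We close this gap. Our algorithm, *Time-Limited Center Sharing* (TLCS), gives a center near a cut to both sides, but lets the extra copy expire as the tree grows. It runs in expected polynomial time, always outputs at most $(1+\delta)k$ leaves, and has competitive ratio $O(\delta^{-1}\ln^2k)$ for every $\delta\in(0,1]$. For the $\ell_p^p$ objective with any fixed $p\ge2$, the ratio is $O(\delta^{1-p}\ln^pk)$. We also prove matching lower bounds for all these objectives whenever $k^{c-1}\le\delta\le1/8$, where $c>0$ is any constant.

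## 1 Introduction

A threshold tree assigns a point to a cluster through a sequence of comparisons, each involving a single coordinate. Dasgupta et al. (2020) proposed such trees as explanations of clusterings and asked how much they increase the clustering cost. The worst-case ratio to the unconstrained optimum is called the *price of explainability*. For $k$-means and trees with $k$ leaves, it is $\Omega(k)$ (Gamlath et al., 2021; Esfandiari et al., 2022) and $O(k\ln\ln k)$ (Gupta et al., 2023). For the $\ell_p^p$ objective it is $k^{p-1}$ up to logarithmic factors (Gamlath et al., 2021; see also Kulkarni, 2026).

Frost et al. (2020) suggested using more than $k$ leaves, so that one cluster may be described by several of them. Makarychev and Shan (2022) proved that a small constant fraction of extra leaves improves the price for $k$-means exponentially. As Table 1 shows, their upper and lower bounds differ by a factor $\ln\ln k$. A similar factor in explainable $k$-medians was removed by Gupta et al. (2023) and Makarychev and Shan (2023). Those analyses concern an algorithm that draws all cuts from one fixed distribution. In the bi-criteria $k$-means algorithm, the distribution depends on the median of the remaining centers, so one mistake changes all subsequent cuts.

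In this paper, we determine the optimal price. We first grow a *skeleton* of thick cuts, which does not depend on where the final thresholds fall. We then choose the thresholds and share nearby centers between the two sides, with a tolerance that shrinks over time. A thick cut is retained only if it separates two centers that are still within tolerance. Since the skeleton is independent of the thresholds, we can compare the probability of retaining a cut with the probability that it is needed without any sharing. Exactly $k-1$ cuts are of the latter kind. Our contributions are the following.

- **An optimal algorithm for $k$-means.** TLCS achieves competitive ratio $O(\delta^{-1}\ln^2k)$ with at most $(1+\delta)k$ leaves. It reads only the $k$ reference centers, and its guarantee holds in expectation for each point of $\mathbb R^d$.
- **Higher powers.** For every fixed $p\ge2$, the same algorithm achieves $O(\delta^{1-p}\ln^pk)$ for the $\ell_p^p$ objective. We are not aware of an earlier bi-criteria bound for $p>2$.
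- **Matching lower bounds.** With $k+s$ leaves and $\ln^5k\le s\le k/8$, the price is $\Omega((k/s)^{p-1}\ln^ps)$. This matches the upper bound whenever $s\ge k^{\Omega(1)}$.

**Table 1.** Bounds on the price of explainability. Constants may depend on $p$.

| Results | Objective | Leaves | Upper bound | Lower bound |
|---|---|---|---|---|
| Gamlath et al. (2021) | $\ell_p^p$ | $k$ | $O(k^{p-1}\ln^2k)$ | $\Omega(k^{p-1})$ |
| Gupta et al. (2023) | $k$-means | $k$ | $O(k\ln\ln k)$ | |
| Makarychev and Shan (2022) | $k$-means | $(1+\delta)k$ | $O(\delta^{-1}\ln^2k\ln\ln k)$ | $\Omega(\delta^{-1}\ln^2k)$ |
| Theorems 4.3 and 5.1 | $k$-means | $(1+\delta)k$ | $O(\delta^{-1}\ln^2k)$ | $\Omega(\delta^{-1}\ln^2(\delta k))$ |
| Theorems 4.3 and 5.1 | $\ell_p^p$, $p\ge2$ | $(1+\delta)k$ | $O(\delta^{1-p}\ln^pk)$ | $\Omega(\delta^{1-p}\ln^p(\delta k))$ |

**Comparison with the closest work.** Cutting radially from a median and sharing centers near a cut are both due to Makarychev and Shan (2022). Excluding cuts between very close centers comes from Gamlath et al. (2021) and Makarychev and Shan (2021), and exponential clocks were used for explainable clustering by Gupta et al. (2023). The new elements are the threshold-independent skeleton, the expiring tolerances, and the comparison in Lemma 4.1. Our lower bound follows the construction of Makarychev and Shan (2022), which uses random centers with diagonal offsets. We analyze it for general $p$ and down to polylogarithmically many extra leaves.

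## 2 Preliminaries

This section fixes the clustering model and introduces a change of coordinates that removes any dependence on the aspect ratio of the centers.

**Clustering notation.** Fix $p\ge2$ and write $\|\cdot\|$ for the $\ell_p$ norm. The case $p=2$ is $k$-means. The symbols $O$, $\Omega$ and $\lesssim$ hide constants that depend only on $p$. We set
$$\lambda=2+\ln k .$$

A *threshold tree* $T$ is a binary tree whose internal nodes compare one coordinate with a threshold and whose leaves are labeled by points of $\mathbb R^d$. Let $T(x)$ be the label of the leaf containing $x$. For a finite set $X\subset\mathbb R^d$, define
$$\mathrm{cost}(X,T)=\sum_{x\in X}\|x-T(x)\|^p,\qquad \mathrm{OPT}_k(X)=\min_{|U|=k}\sum_{x\in X}\min_{\mu\in U}\|x-\mu\|^p .$$
Let $\mathrm{Price}_p(k,n)$ be the supremum, over $d$ and $X$ with $\mathrm{OPT}_k(X)>0$, of the smallest ratio $\mathrm{cost}(X,T)/\mathrm{OPT}_k(X)$ among trees with at most $n$ leaves.

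Our algorithm receives a set $U$ of $k\ge2$ distinct centers and uses only these as labels, so it outputs a clustering with $k$ clusters. Our lower bound allows arbitrary labels.

**Contracted coordinates.** For a time $t>0$, let $Z_{t,i}\subset\mathbb R$ be the union of the intervals between $\nu_i$ and $\nu'_i$, over all $\nu,\nu'\in U$ with $\|\nu-\nu'\|\le k^{-2}t^{-1/p}$. Contract these intervals by setting
$$\phi_t(y)_i=\int_0^{y_i}\mathbf 1[\theta\notin Z_{t,i}]\,d\theta .$$
Each coordinate of $\phi_t$ is continuous and nondecreasing in $y_i$. The vector of lengths $(|Z_{t,i}|)_i$ is dominated by a sum of at most $k^2$ vectors of norm at most $k^{-2}t^{-1/p}$. Hence, for all $y,y'$,
$$\|y-y'\|-t^{-1/p}\le\|\phi_t(y)-\phi_t(y')\|\le\|y-y'\|.\tag{1}$$
The map $\phi_t$ changes at most $k^2$ times. It sends all centers to one point for small $t$, and it is the identity for large $t$.

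## 3 The Skeleton Process of Thick Cuts

In this section, we construct a random binary tree whose nodes carry *bands* in place of exact thresholds. Each node $v$ has a nonempty set $V_v\subseteq U$ of *candidates*. The root has candidate set $U$ and is born at time $0$. A node with one candidate is a leaf.

**Bands.** Consider a node $v$ with $|V_v|\ge2$. Let $m$ be a coordinatewise median of $V_v$, so that in each coordinate at most $|V_v|/2$ candidates lie strictly on either side of $m$. At time $t$, write
$$\tilde y=\phi_t(y)-\phi_t(m).$$
A band is a triple $(i,\sigma,b)\in[d]\times\{\pm1\}\times(0,\infty)$. It is *available* at time $t$ if $\sigma\tilde\nu_i\ge2b$ for some $\nu\in V_v$.

After the birth of $v$, available bands arrive as a fresh Poisson process with intensity $b^{p-1}\,db\,dt$ for each $(i,\sigma)$. The first arrival is the band of $v$, and its time is denoted $t_v$. Using the coordinates at time $t_v$, define
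$$P_v(y)=F(\sigma\tilde y_i/b),\qquad F(u)=\begin{cases}0,&u\le1,\\[2pt] \dfrac{(u-1)^p}{(u-1)^p+(2-u)^p},&1<u<2,\\[8pt] 1,&u\ge2.\end{cases}$$
The function $F$ is continuous and nondecreasing. Both $F^{1/p}$ and $(1-F)^{1/p}$ are Lipschitz, because $\|(u-1,2-u)\|\ge1/2$ on $[1,2]$. We say that $y$ is *inside* the band if $0<P_v(y)<1$.

At time $t_v$, two children are born. The *far* child has candidates $\{\nu\in V_v:P_v(\nu)>0\}$, and the *near* child has candidates $\{\nu\in V_v:P_v(\nu)<1\}$. The resulting tree, with its times and bands, is the *skeleton*.

**Thresholds.** Given the skeleton, draw an independent uniform variable $\xi_v\in(0,1)$ for each internal node. The *cut* of $v$ places $y$ on the far side if $P_v(y)>\xi_v$, and on the near side otherwise. Since $P_v$ is a monotone function of one coordinate, this is a threshold cut.

Send each center down the skeleton according to these cuts. Call a node *essential* if its cut separates two centers that reach it.

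**Lemma 3.1 (Structure of the skeleton).** Almost surely, the skeleton has depth at most $k-1$, every far child has at most half as many candidates as its parent, and exactly $k-1$ nodes are essential.

The proof is in Appendix A.1. The skeleton may be large, but the algorithm generates only the part that it visits.

## 4 Time-Limited Sharing on the Skeleton

Retaining only the essential cuts gives a tree with $k$ leaves. This section specifies which additional cuts to retain and states the resulting guarantees.

**Deficits.** Fix a path from the root, and let $j$ be a node that the path leaves. Set $(\pi_j,\zeta_j)=(P_j,\xi_j)$ if the path takes the far child of $j$, and $(\pi_j,\zeta_j)=(1-P_j,1-\xi_j)$ otherwise. The *deficit* of a center $\nu$ at $j$ is
$$z_j(\nu)=\max\left\{0,\ \ln\frac{\zeta_j}{\pi_j(\nu)}\right\}\in[0,\infty].$$
Almost surely, it vanishes exactly when $\nu$ is on the side taken by the path. Otherwise it measures how far $\nu$ misses that side.

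**Tolerances.** Along the path, each center $\nu$ holds a *credit* $\omega_t(\nu)$. The credit starts at $0$, grows at unit speed, and is halved at time $t_j$ whenever $\nu$ is inside the band of $j$. Let $n_t(\nu)$ be the number of these halvings before time $t$, and put
$$\alpha_t(\nu)=\frac{\lambda}{(\lambda+n_t(\nu))^2}.$$
Both processes are taken left-continuous, and $\omega_j,\alpha_j$ denote their values at $t_j$. For a parameter $\beta\in(0,1]$, the *tolerance* of $\nu$ at $j$, evaluated at a time $t\ge t_j$, is
$$w_j(\nu,t)=\beta\left(\frac{\omega_j(\nu)}{t}+\alpha_j(\nu)\right).\tag{2}$$
Tolerances depend only on the skeleton. The term $\alpha_j$ is needed only for $p>2$.

A candidate $\nu$ of an internal node $v$ is *active* at $v$ if
$$z_j(\nu)\le w_j(\nu,t_v)\quad\text{for every proper ancestor } j \text{ of } v .$$

**Algorithm 1: Time-Limited Center Sharing (TLCS)**

*Input:* centers $U$ and $\delta\in(0,1]$. Set $\beta=\delta/32$.

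The procedure $\mathrm{Prune}(v)$ is defined as follows.

1. If $v$ is a skeleton leaf, or no center is active at $v$, return a leaf labeled by any center of $V_v$.
2. If active centers lie on both sides of the cut of $v$, return this cut, with the results of $\mathrm{Prune}$ on the two children as its subtrees.
3. Otherwise, discard the cut and return $\mathrm{Prune}$ of the child on the side of the active centers.

Run $\mathrm{Prune}$ at the root, generating nodes as they are visited. If more than $(1+\delta)k$ leaves are created, restart with fresh randomness.

**The role of the credit.** The halving rule controls two quantities. The credit spent before time $t$ is at most $t$, so the relevant tolerances in (2) sum to $O(\beta)$. This bounds the number of leaves. Also, $\int dt/\omega_t$ is bounded by the number of halvings plus the logarithm of the ratio between the final and initial times. This integral governs the cost, so the number of cuts and the number of distance scales contribute additively.

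**Theoretical results.** The next two lemmas concern one complete run of $\mathrm{Prune}$, without restarts. They are proved in Appendices A.2 and B.

**Lemma 4.1 (Number of leaves).** Almost surely the output has at least $k$ leaves. The expected number of leaves is at most $1+e^{8\beta}(k-1)$.

**Lemma 4.2 (Cost of a point).** For every $x\in\mathbb R^d$ and $\mu\in U$,
$$\mathbb E\|x-T(x)\|^p\lesssim\beta^{1-p}\lambda^p\,\|x-\mu\|^p .$$

**Theorem 4.3.** For every $U$ and every $\delta\in(0,1]$, Algorithm 1 outputs a threshold tree $T$ with labels in $U$ and at most $(1+\delta)k$ leaves such that
$$\mathbb E\|x-T(x)\|^p\le O\!\left(\frac{\ln^pk}{\delta^{p-1}}\right)\min_{\mu\in U}\|x-\mu\|^p\qquad\text{for all }x\in\mathbb R^d .$$
Its expected running time is polynomial in $k$ and $d$, counting operations on real numbers and draws of uniform variables at unit cost.

The proof is in Appendix B.5. Taking $U$ to be an optimal set of centers and summing over $x\in X$ gives the same bound on $\mathrm{Price}_p(k,(1+\delta)k)$.

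## 5 Matching Lower Bounds for TLCS

In this section, we show that the dependence of Theorem 4.3 on both $k$ and $\delta$ is necessary.

**The instance.** We use $k$ random pairs of points, each pair differing by a small offset $\varepsilon$ in every coordinate. A cut through a well-populated cell splits at least a fraction of order $\varepsilon$ of its pairs. A tree that isolates most pairs must take a constant fraction of them through $\Omega(\ln s)$ such cuts. For $\varepsilon$ of order $s/(k\ln s)$, it therefore splits more pairs than $s$ extra leaves can repair. Appendix C gives the proof.

**Theorem 5.1.** For all sufficiently large $k$ and every integer $s$ with $\ln^5k\le s\le k/8$,
$$\mathrm{Price}_p(k,k+s)=\Omega\!\left((k/s)^{p-1}\ln^ps\right).$$

Applying this with $s=\lfloor\delta k\rfloor$, together with Theorem 4.3, determines the price.

**Corollary 5.2.** Fix $p\ge2$ and $c\in(0,1)$. For sufficiently large $k$ and all $k^{c-1}\le\delta\le1/8$,
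$$\mathrm{Price}_p(k,(1+\delta)k)=\Theta\!\left(\frac{\ln^pk}{\delta^{p-1}}\right),$$
with constants depending only on $p$ and $c$. For $k$-means, the price is $\Theta(\delta^{-1}\ln^2k)$.

## 6 Conclusion

We determined the price of explainable $k$-means with $(1+\delta)k$ leaves up to a constant factor, and did the same for every $\ell_p^p$ objective with $p\ge2$. The upper bound rests on choosing the shape of the tree before its thresholds, which lets the amount of sharing depend on what happens after a cut. Our bounds do not match when the number $s$ of extra leaves is $k^{o(1)}$. For $s\ge\ln^5k$ they then differ by a factor $(\ln k/\ln s)^p$, and they give no improvement for trees with exactly $k$ leaves.

## A The Size of the Tree

### A.1 The Proof of Lemma 3.1

Let $|V_v|\ge2$. The total rate of available bands is
$$\frac{1}{p\,2^p}\sum_{i,\sigma}\max_{\nu\in V_v}(\sigma\tilde\nu_i)_+^p .\tag{3}$$
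It is finite, zero for small $t$, and a positive constant for large $t$. Thus $0<t_v<\infty$ almost surely.

A candidate with $P_v(\nu)>0$ satisfies $\sigma(\nu_i-m_i)>0$. By the choice of $m$, the far child has at most $|V_v|/2$ candidates, and the near child has at least $|V_v|/2$. Availability provides a candidate with $P_v(\nu)=1$. Both children therefore have nonempty candidate sets that are strictly smaller than $V_v$, and the depth is at most $k-1$.

A center sent down by the cuts remains a candidate, because $0<\xi_v<1$. It arrives at a leaf whose only candidate is itself. The paths of the $k$ centers thus end in $k$ distinct leaves, and their union has exactly $k-1$ branching nodes. These are the essential nodes. $\square$

### A.2 The Proof of Lemma 4.1

A center has zero deficits along its own path, so it is active at every internal node of that path. Consequently, $\mathrm{Prune}$ visits these paths and retains every essential cut. The output has at least $k$ leaves, and $T(\mu)=\mu$ for each $\mu\in U$.

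For the upper bound, condition on the skeleton and fix an internal node $v$. We will show that
$$\Pr[\text{active centers lie on both sides of the cut of }v]\le e^{8\beta}\Pr[v\text{ is essential}].\tag{4}$$
Summing (4) over $v$ and using Lemma 3.1 bounds the expected number of retained cuts by $e^{8\beta}(k-1)$, which proves the lemma. We obtain (4) from a differential inequality of Margulis–Russo type.

**Interpolation.** Condition also on $\xi_v$, which partitions $V_v$ into its near part $A$ and its far part $B$. Number the proper ancestors of $v$ as $1,\dots,J$. The variables $E_j=-\ln\zeta_j$ are independent standard exponentials. For $\nu\in V_v$, put
$$a_j(\nu)=-\ln\pi_j(\nu),\qquad w_j(\nu)=w_j(\nu,t_v).$$
These numbers are now deterministic. Moreover, $a_j(\nu)$ is finite, and it is positive exactly when $\nu$ is inside the band of $j$.

For $\eta\in[0,1]^J$, say that $\nu$ *qualifies* if
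$$E_j\ge c_j(\nu):=\big(a_j(\nu)-\eta_jw_j(\nu)\big)_+\quad\text{for all } j .$$
Let $K$ be the event that both $A$ and $B$ contain a qualifying center, and let $f(\eta)=\Pr[K]$. It suffices to prove $f(1,\dots,1)\le e^{8\beta}f(0,\dots,0)$.

By inclusion–exclusion, $f$ is a finite signed sum of products $\prod_j\exp(-\max_{\nu\in S}c_j(\nu))$, with $S\subseteq V_v$. Hence $f$ is continuous. It is smooth wherever each $\eta_j$ avoids the finitely many crossings of distinct affine functions among $0$ and $a_j(\nu)-\eta_jw_j(\nu)$, $\nu\in V_v$. Fix such a point $\eta$.

**Partial derivatives.** Given $(E_l)_{l\ne j}$, let $A_j\subseteq A$ and $B_j\subseteq B$ consist of the centers that satisfy all constraints with index other than $j$. Then
$$K=\{E_j\ge\gamma_j\},\qquad \gamma_j=\max\Big\{\min_{\nu\in A_j}c_j(\nu),\ \min_{\nu\in B_j}c_j(\nu)\Big\},$$
where an empty minimum is infinite. When $0<\gamma_j<\infty$, choose a side attaining the maximum and a minimizer $\nu_j$ on that side. Differentiating $f=\mathbb E e^{-\gamma_j}$ gives
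$$\partial_jf=\mathbb E\big[e^{-\gamma_j}w_j(\nu_j)\mathbf 1[0<\gamma_j<\infty]\big]=\mathbb E\big[\mathbf 1_K\,w_j(\nu_j)\,\mathbf 1[\gamma_j>0]\big].\tag{5}$$

**Summing the tolerances.** Fix an outcome in $K$, and let $I$ be the set of indices $j$ with $\gamma_j>0$ and $\nu_j\in A$.

For $j\in I$, the center $\nu_j$ qualifies, since $E_j\ge\gamma_j=c_j(\nu_j)$. Also, every qualifying center $\nu\in A$ belongs to $A_j$, so $a_j(\nu)\ge c_j(\nu)\ge\gamma_j>0$. It follows that *each center $\nu_j$ with $j\in I$ is inside every band indexed by $I$*.

Let $\bar\omega$ be a credit that starts at $0$, grows at unit speed, and is halved only at the times $t_j$ with $j\in I$. By the preceding paragraph, $\omega_j(\nu_j)\le\bar\omega_j$ for $j\in I$. The halving at $t_j$ removes $\bar\omega_j/2$, and the total credit earned by time $t_v$ is $t_v$. Therefore
$$\sum_{j\in I}\omega_j(\nu_j)\le2t_v .$$
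Similarly, if $j$ is preceded by $l$ elements of $I$, then $n_{t_j}(\nu_j)\ge l$. Hence
$$\sum_{j\in I}\alpha_j(\nu_j)\le\sum_{l\ge0}\frac{\lambda}{(\lambda+l)^2}\le2 .$$
By (2), $\sum_{j\in I}w_j(\nu_j)\le4\beta$. The same argument applies to $B$, so (5) yields $\sum_j\partial_jf\le8\beta f$. This inequality holds at all but finitely many points of the diagonal of $[0,1]^J$. Integrating along the diagonal proves (4). $\square$

## B The Cost Analysis

Fix $x$ and $\mu$, and put $\rho=\|x-\mu\|$. Since $T(\mu)=\mu$, we may assume $\rho>0$. In this appendix, $z_j$, $\omega_t$ and $\alpha_t$ refer to $\mu$.

### B.1 The Route of a Point

The *route* of $x$ is the sequence of skeleton nodes visited by $\mathrm{Prune}$ on the way to the leaf containing $x$. Let $(\mathcal F_t)$ be the filtration generated by the times, bands and variables $\xi_v$ along the route. Define $\tau$ as the first time $t$ at which one of the following holds:

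- (a) $t=\rho^{-p}$;
- (b) the route enters a skeleton leaf;
- (c) $z_j\ge w_j(\mu,t)$ for a node $j$ that the route has left by time $t$.

If an internal node $v$ on the route has $t_v\le\tau$, then $\mu$ is active at $v$. Indeed, continuity gives $z_j\le w_j(\mu,t_v)$ at its proper ancestors, and finite deficits keep $\mu$ a candidate. The route therefore continues at $v$, and **it takes the side of $x$ or the side of $\mu$**. If it leaves the side of $\mu$, the cut is retained, so the side taken contains both $x$ and a candidate.

For $0<t\le\tau$, let $V_t$ be the candidate set of the node $v$ on the route that was born before $t$ and has $t\le t_v$. It contains $\mu$. Define
$$\ell_\nu=\sup\{t\le\tau:\nu\in V_t\},\qquad G_t=\max_{\nu\in U}\min(\ell_\nu,t)\,\|\nu-\mu\|^p,\qquad G=G_\tau .$$
Let $N$ count the nodes on the route with $t_v\le\tau$ whose band has $\mu$ inside.

**Lemma B.1.** With the sum taken over nodes on the route,
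$$\|T(x)-\mu\|^p\le G\rho^p+\beta^{1-p}\,G\sum_{j:\,t_j\le\tau}Y_j,\qquad Y_j=\frac{\min(1,z_j)^{p-1}}{\alpha_j^{p-2}\,\omega_j}.$$

*Proof.* The label $T(x)$ is a candidate of every node on the route. Thus $\ell_{T(x)}=\tau$ and $\|T(x)-\mu\|^p\le G/\tau$. This settles case (a). If (b) holds at time $\tau$ and (c) does not, then $\mu$ is the only candidate of the leaf, so $T(x)=\mu$.

In case (c), let $j$ be the node responsible. We have $z_j\ge\beta\omega_j/\tau$ and $z_j\ge\beta\alpha_j$. Both right-hand sides are at most $1$, because $\omega_j\le t_j\le\tau$. Hence
$$\min(1,z_j)^{p-1}\ge\frac{\beta\omega_j}{\tau}\,(\beta\alpha_j)^{p-2},$$
which says that $1/\tau\le\beta^{1-p}Y_j$. $\square$

### B.2 The Lifetimes of Candidates

**Lemma B.2.** For each $r\ge1$, we have $\mathbb EG^r+\mathbb EN^r\le C_{p,r}\lambda^r$. For each stopping time $S\le\tau$,
$$\mathbb E[G\mid\mathcal F_S]\le G_S+O(\lambda).$$

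*Proof.* Consider a time $t\le\tau$. By (1), $\|\tilde x-\tilde\mu\|\le\rho$.

Let $h_t$ be the rate of bands with $\sigma\tilde\mu_i\ge2b$ and $\sigma\tilde x_i\ge2b$. These bands are available because $\mu\in V_t$, and they send the route to the far child. By Lemma 3.1, at most $\log_2k$ of them occur. We have
$$h_t\ge\frac1{p\,2^p}\sum_i\big(|\tilde\mu_i|-|\tilde x_i-\tilde\mu_i|\big)_+^p,\qquad\text{so}\qquad\|\tilde\mu\|^p\lesssim h_t+\rho^p.\tag{6}$$

For $\nu\in V_t$, let $g_t(\nu)$ be the rate of bands with $\sigma\tilde\nu_i\ge2b$ and $b\ge\max(|\tilde\mu_i|,|\tilde x_i|)$. These bands are also available. They send the route to the near child, where $\nu$ is not a candidate, so at most one occurs for each $\nu$. We have
$$g_t(\nu)\ge\frac1p\sum_i\big(2^{-p}|\tilde\nu_i|^p-|\tilde\mu_i|^p-|\tilde x_i|^p\big).$$
Together with (6), this gives
$$\|\tilde\nu-\tilde\mu\|^p\lesssim g_t(\nu)+h_t+\rho^p .$$

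By (1), $\|\tilde\nu-\tilde\mu\|\ge\|\nu-\mu\|/2$ once $t\ge2^p\|\nu-\mu\|^{-p}$. Integrate over $(S,\ell_\nu]$, treating the earlier times separately, and use $\rho^p\tau\le1$. We obtain
$$G-G_S\le\max_\nu\,(\ell_\nu-S)_+\|\nu-\mu\|^p\lesssim1+H+H',$$
where
$$H=\int_S^\tau h_t\,dt,\qquad H'=\max_\nu\int_S^{\max(S,\ell_\nu)}g_t(\nu)\,dt .$$
Lemma D.1(i) gives $\mathbb E[e^{H/2}\mid\mathcal F_S]\le k$. Applied to each $\nu$ and summed, it also gives $\mathbb E[e^{H'/2}\mid\mathcal F_S]\le2k$. Thus $H$ and $H'$ have exponential tails beyond $2\ln(2k)$. This proves the conditional bound and, with $S=0$, the moment bounds for $G$.

Finally, bands with $\mu$ inside arrive at rate at most $\|\tilde\mu\|^p/p$. By (6), their integrated rate up to $\tau$ is $O(1+H)$, where $S=0$. By Lemma D.1(ii), $N\ln2$ exceeds this integrated rate by more than $y$ with probability at most $e^{-y}$. The moment bounds for $N$ follow. $\square$

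### B.3 The Rate of Deficits

Let $\theta$ lie strictly between $\mu_i$ and $x_i$. Say that $(i,\theta)$ is *exposed* at time $t\le\tau$ if $\theta\notin Z_{t,i}$ and some $\nu\in V_t$ has $\nu_i$ strictly on the same side of $\theta$ as $x_i$. Let $e_{t,i}$ be the Lebesgue measure of the exposed values of $\theta$ in coordinate $i$.

**Lemma B.3.** At each time $t\le\tau$, the integral of $\min(1,z)^{p-1}$ against the arrival rate of the next band and the law of its variable $\xi$ is $O(\sum_ie_{t,i}^p)$. Here $z$ is the deficit that $\mu$ would incur on the route.

*Proof.* Fix a band $(i,\sigma,b)$. If $x_i=\mu_i$, the deficit is zero. By symmetry, assume $x_i>\mu_i$, and put
$$y_i=\min\Big(x_i,\max_{\nu\in V_t}\nu_i\Big)\ge\mu_i .$$
Then $\tilde y_i-\tilde\mu_i=e_{t,i}$, which we abbreviate to $e$.

If $z>0$, the side taken contains $x$ and a candidate, but not $\mu$. It is therefore the upper side in coordinate $i$, and it contains $y_i$. Let $(\pi,\zeta)$ correspond to the upper side, and set $q=\pi(\mu)$ and $q'=\pi(y)$. A positive deficit requires $q<\zeta\le q'$.

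For $u\in[0,1]$, we have $\min(1,-p\ln u)\le2p(1-u)$. Apply this with $u=(q/\zeta)^{1/p}$ to get
$$\int_q^{q'}\min\Big(1,\ln\frac\zeta q\Big)^{p-1}d\zeta\le(2p)^{p-1}\int_q^{q'}\Big(1-(q/\zeta)^{1/p}\Big)^{p-1}d\zeta=(2p)^{p-1}\big(q'^{1/p}-q^{1/p}\big)^p .$$
The Lipschitz properties of $F$ bound the right-hand side by $O(\min\{1,(e/b)^p\})$.

Write the interval with endpoints $\sigma\tilde\mu_i$ and $\sigma\tilde y_i$ as $[a,a+e]$. We have $q=q'$ unless $a/2<b<a+e$. If $a\le e$, integration over $b$ contributes at most a constant times $\int_0^{2e}b^{p-1}db=O(e^p)$. If $a>e$, it contributes at most a constant times $e^p\int_{a/2}^{2a}db/b=O(e^p)$. Summing over $i$ and $\sigma$ finishes the proof. $\square$

**Lemma B.4.** For every $(i,\theta)$,
$$\int_0^\tau\frac{\mathbf 1[(i,\theta)\text{ is exposed at time }t]}{\omega_t}\,dt\le2p\ln k+G+N .$$

*Proof.* Let $D$ be the distance from $\mu$ to the nearest center whose $i$th coordinate is strictly on the same side of $\theta$ as $x_i$. If there is no such center, the integral is zero.

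Suppose that $(i,\theta)$ is exposed at time $t$. Since $\theta\notin Z_{t,i}$, we have $D>k^{-2}t^{-1/p}$. Since some candidate in $V_t$ is at distance at least $D$ from $\mu$, we have $tD^p\le G$. All times of exposure therefore lie in $[t',t'']$, where
$$t'=k^{-2p}D^{-p},\qquad t''=\min(\tau,GD^{-p}).$$

Assume $t'<t''$. Let $N'$ and $N''$ count the halvings before $t'$ and in $[t',t'')$, respectively. Between halvings, $\ln\omega_t$ has derivative $1/\omega_t$. Moreover, $\omega_{t''}\le t''$ and $\omega_{t'}\ge2^{-N'}t'$. Hence
$$\int_{t'}^{t''}\frac{dt}{\omega_t}=\ln\frac{\omega_{t''}}{\omega_{t'}}+N''\ln2\le\ln(k^{2p}G)+N\ln2\le2p\ln k+G+N.\qquad\square$$

### B.4 The Proof of Lemma 4.2

Each $Y_j$ is $\mathcal F_{t_j}$-measurable. By the conditional bound in Lemma B.2,
$$\mathbb E\Big[G\sum_{t_j\le\tau}Y_j\Big]\lesssim\mathbb E\sum_{t_j\le\tau}(G_{t_j}+\lambda)\,Y_j .$$
The processes $G_t$, $\omega_t$ and $\alpha_t$ are predictable. The compensation formula (Appendix D) and Lemma B.3 bound the right-hand side by a constant times
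$$\mathbb E\int_0^\tau\frac{G_t+\lambda}{\alpha_t^{p-2}\,\omega_t}\sum_ie_{t,i}^p\,dt.\tag{7}$$
We have $G_t\le G$, $\alpha_t^{-1}\le(\lambda+N)^2/\lambda$, and $e_{t,i}^p\le|x_i-\mu_i|^{p-1}e_{t,i}$. By Fubini's theorem and Lemma B.4,
$$\int_0^\tau\frac{e_{t,i}}{\omega_t}\,dt\le|x_i-\mu_i|\,(2p\ln k+G+N).$$
Thus (7) is at most a constant times
$$\rho^p\,\mathbb E\left[(G+\lambda)\left(\frac{(\lambda+N)^2}{\lambda}\right)^{p-2}(\lambda+G+N)\right]\lesssim\rho^p\lambda^p,$$
where the last step uses Hölder's inequality and the moment bounds of Lemma B.2. Lemma B.1 now gives
$$\mathbb E\|T(x)-\mu\|^p\lesssim\beta^{1-p}\lambda^p\rho^p .$$
The claim follows from $\|x-T(x)\|^p\le2^{p-1}\big(\rho^p+\|T(x)-\mu\|^p\big)$. $\square$

### B.5 The Proof of Theorem 4.3

With $\beta=\delta/32$, Lemma 4.1 shows that the number of leaves minus $k$ is nonnegative and has expectation at most $(e^{\delta/4}-1)k\le\delta k/2$. By Markov's inequality, a run succeeds with probability at least $1/2$. Conditioning on success increases the bound of Lemma 4.2 by at most a factor of two.

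A run is stopped after $O(k)$ leaves and has depth less than $k$, so it visits $O(k^2)$ nodes. At each node, the rate (3) is piecewise constant in time, with $O(k^2)$ pieces. The first arrival can therefore be sampled, and the active centers determined, in polynomial time. The expected number of runs is at most two. $\square$

## C The Proof of Theorem 5.1

Let $C_0$ be a sufficiently large absolute constant, and set
$$d=\lceil216\ln k\rceil,\qquad\varepsilon=\frac{256\,s}{k\log_2s},\qquad v_0=\frac{C_0\ln^2k}{k}.$$
For large $k$, the assumption $\ln^5k\le s\le k/8$ implies
$$\varepsilon\le\frac1{20},\qquad\frac{\varepsilon}{16v_0}\ge\sqrt s.\tag{8}$$

**Choosing the points.** Draw $k$ independent uniform *base points* from $[0,1]^d$. For a box $Q\subseteq[0,1]^d$, let $n(Q)$ count the base points in $Q$. With positive probability, the following properties hold.

1. Any two base points are at Euclidean distance at least $\sqrt{d/12}$.
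2. Every box satisfies $n(Q)\le4k\max(\mathrm{vol}\,Q,v_0)$.
3. Every box with $\mathrm{vol}\,Q\ge v_0$ satisfies $n(Q)\ge k\,\mathrm{vol}(Q)/4$.

For the first property, the expected squared distance is $d/6$. Hoeffding's inequality bounds the failure probability for each pair by $e^{-d/72}\le k^{-3}$.

For the other two, consider the $\exp(O(\ln^2k))$ boxes with corners on the grid of mesh $k^{-2}$. By Chernoff's inequality, a grid box of volume $v$ contains more than $2k\max(v,v_0)$ base points with probability at most $e^{-kv_0/3}$. If $v\ge v_0/2$, it contains fewer than $kv/2$ with probability at most $e^{-kv_0/16}$. For large $C_0$, a union bound excludes all these events with probability $1-o(1)$. Every box lies between two grid boxes, the inner one possibly empty, whose volumes differ from its own by at most $4d/k^2\le v_0/2$. This gives properties 2 and 3.

Let $X$ consist of the $k$ pairs $\{y,y+\varepsilon\mathbf 1\}$, one for each base point $y$. Using the base points as centers gives
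$$0<\mathrm{OPT}_k(X)\le kd\varepsilon^p.\tag{9}$$
By property 1 and (8), points of different pairs are at Euclidean distance at least $\sqrt d/5$. Their $\ell_p$ distance is therefore at least $d^{1/p}/5$. A leaf that meets $q\ge1$ pairs costs at least $(q-1)d/10^p$, whatever its label.

**A cheap tree splits few pairs.** Suppose that a tree with at most $k+s$ leaves has cost less than $sd/10^p$. Let $q_l$ be the number of pairs met by a nonempty leaf $l$, and let $S$ be the number of pairs split between two leaves. Then
$$\sum_l(q_l-1)<s,\qquad\sum_lq_l=k+S .$$
It follows that $S<2s$. Leaves with $q_l\ge2$ meet fewer than $2s$ pairs in total. Hence at least $k-4s\ge k/2$ pairs are unsplit and alone in their leaf.

**Splitting at heavy nodes.** For a node $u$, let $Q_u$ be the box of all $y\in[0,1]^d$ such that both $y$ and $y+\varepsilon\mathbf 1$ reach $u$. Thus $n(Q_u)$ counts the pairs that reach $u$ unsplit. Call $u$ *heavy* if $n(Q_u)\ge n_0:=4kv_0/\varepsilon$, and *light* otherwise. Call it *branching* if each of its children is reached by an unsplit pair.

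Let $u$ be heavy and branching, with threshold $\theta$ in coordinate $i$. Property 2 gives
$$\mathrm{vol}\,Q_u\ge\frac{n(Q_u)}{4k}\ge\frac{v_0}{\varepsilon}.$$
Because $u$ is branching, the $i$th side of $Q_u$ contains $(\theta-\varepsilon,\theta)$. The corresponding slab of $Q_u$ has volume at least $\varepsilon\,\mathrm{vol}\,Q_u\ge v_0$. Every pair whose base point lies in this slab is split at $u$. Each pair is split at most once, so property 3 gives
$$S\ge\frac{\varepsilon}{16}\sum_{u\text{ heavy and branching}}n(Q_u).\tag{10}$$

**Counting heavy ancestors.** Put $D=\log_2(k/(4n_0))$. By (8), $D\ge\frac12\log_2s$, and in particular the root is heavy.

Consider the light nodes that have a heavy parent and are reached by an unsplit pair. Encode each by the directions taken at its branching ancestors. The lowest common ancestor of any two of these nodes is branching, so the code is prefix-free. At most $2^D$ of the nodes therefore have at most $D$ branching ancestors, and together they are reached by at most $2^Dn_0=k/4$ unsplit pairs.

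Every pair that is unsplit and alone in its leaf passes through one of the nodes under consideration, since $n_0>1$. Consequently, at least $k/4$ pairs pass unsplit through more than $D$ heavy branching nodes. By (10),
$$S\ge\frac{\varepsilon}{16}\cdot\frac k4\cdot\frac{\log_2s}{2}=2s,$$
a contradiction. Every tree with at most $k+s$ leaves thus costs at least $sd/10^p$. Dividing by (9) gives
$$\mathrm{Price}_p(k,k+s)\ge\frac{s}{10^pk\,\varepsilon^p}=2560^{-p}\left(\frac ks\right)^{p-1}(\log_2s)^p.\qquad\square$$

## D Technical Lemmas

We use two standard facts about point processes (Brémaud, 1981).

The first is the *compensation formula*. If marked arrivals $(t_j,a_j)$ have predictable intensity kernel $\kappa_t(da)$, then every nonnegative predictable function $W$ satisfies
$$\mathbb E\sum_jW(t_j,a_j)=\mathbb E\int\!\!\int W(t,a)\,\kappa_t(da)\,dt .$$

The second concerns a counting process $M_t$ with integrated intensity $A_t$. For every $c>0$, the process $c^{M_t}e^{-(c-1)A_t}$ is a nonnegative local martingale, and hence a supermartingale.

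**Lemma D.1.** Let $M_t$ be a counting process stopped at a bounded stopping time, and let $A_t$ be its integrated intensity.

(i) If $M_\infty\le n$ almost surely, then $\mathbb E[e^{(A_\infty-A_S)/2}\mid\mathcal F_S]\le2^n$ for every stopping time $S$.

(ii) For every $y\ge0$, we have $\Pr[M_\infty\ln2\ge A_\infty+y]\le e^{-y}$.

*Proof.* For (i), take $c=1/2$, apply optional stopping, and use $2^{-(M_\infty-M_S)}\ge2^{-n}$. For (ii), take $c=2$ and apply Markov's inequality. $\square$
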